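# The Limits of Training Objectives for Conformal Normalizing Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal predictor is conditionally valid if its score is transformed by an *exact flow*, a monotone map that makes the score independent of the input. We ask whether such a flow can be found by minimizing an *objective*. This means any function of one candidate flow and $n$ training samples that does not depend on the other candidates.

Suppose the scores have conditional densities and one of $M$ candidates is exact. Pairwise comparisons then achieve a mean conditional coverage error of $O(\sqrt{\log M/n})$. We prove that no objective has a guarantee that vanishes with $n$. At confidence level $1-\alpha$, the worst-case error of every objective, at every sample size, is bounded away from zero when $M=2$. For general $M$, it is within $11/\log M$ of the largest possible value, $2\alpha(1-\alpha)$.

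Objectives become usable if the flows only rescale the score, or if the scores lie in $[0,1]$ and have conditional densities at most $L$. In the second case, we give an objective with error $O(\log(Ln)\sqrt{\log M/n})$. Objectives that see only a candidate's population-calibrated interval at one level do polynomially worse. For fixed $\alpha$ and $L\ge4$, their minimax error has order $\min\{1,(L^2\log M/n)^{1/4}\}$, and the pinball loss attains it.

## 1 Introduction

There are two ways of finding the heaviest of several objects. One can put each on a scale and compare the readings, or put them two at a time on a balance. Machine learning almost always uses the scale: every model receives a number, and the best number wins. We show that, for a basic task in uncertainty quantification, the balance has a distribution-free guarantee and no scale does.

The task is to localize Conformal Prediction (CP). Given a point predictor $f$, split CP turns the residuals $A=|Y-f(X)|$ into Prediction Intervals (PIs) with marginal coverage $1-\alpha$ (Vovk et al., 2005). Colombo (2024) proposes to calibrate $B=b(A,X)$ instead, where $b$ is increasing in $A$ and is viewed as a Normalizing Flow. If $B$ is independent of $X$, the PIs are conditionally valid at every confidence level. This holds whatever the law of $B$, which is called the *target*.

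The flow is trained by maximizing its likelihood under a target chosen in advance. The validity argument does not depend on this choice, but the likelihood does. It is natural to look for a better objective, e.g. a likelihood with a learned target, a dependence measure, a proper scoring rule, or a coverage diagnostic.

### 1.1 Outline

Colombo (2024) asks which transformations improve adaptivity and how they can be optimized. We study the most favourable version of the second question.

> *If one of $M$ given flows is exact, is there an objective whose minimizer is almost conditionally valid?*

Throughout, the scores have conditional densities. An objective may be any function of one flow, the whole training sample, and a random seed, but it may not depend on the other candidates.

1. **In general, the answer is no** (Theorem 2.2). For every objective and sample size, there is an instance on which it selects a badly miscalibrated flow with constant probability. As $M$ grows, this probability tends to one and the coverage error tends to its maximum, uniformly in $n$. A classical comparison rule solves the same instances at the rate $\sqrt{\log M/n}$.

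2. **Two restrictions change the answer.** If all candidates only rescale the residual, one objective works for all distributions (Proposition 2.4). If the conditional densities on $[0,1]$ are at most $L$, one objective works for all flows and loses only a factor $\log(Ln)$ (Theorem 2.5).

3. **Scoring the flow is better than scoring its interval** (Theorem 2.6). Under density bounds, we find the minimax rate over all objectives that see only the population-calibrated PI at the level of interest. With only an upper bound $L$, they need order $L^2\epsilon^{-4}\log M$ samples to reach a small error $\epsilon$. Up to logarithms, the objective of Theorem 2.5 needs $\epsilon^{-2}\log M$.

The first result is the main one. Its proof shows that every objective, on a suitable family of flows, combines the evidence from different inputs additively in probability. It therefore behaves like a voting rule that consults one random voter, and more data do not amplify the evidence.

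### 1.2 An example

Let $X\sim{\rm Uniform}([0,1])$ and $A\sim{\rm Uniform}([0,1/2])$ be independent. The identity flow $b$ is exact. Let $b'$ be the identity for $X<1/2$ and have slope $3/2$ on $[0,1/2]$ for $X\ge1/2$.

Under a uniform target on $[0,1]$, the expected log-likelihoods of $b$ and $b'$ are $0$ and $\frac12\log\frac32$. Likelihood training therefore selects $b'$. At the nominal level $0.9$, its coverage is $1$ on the left half of the input space and $0.8$ on the right half.

A comparison finds the mistake. The PIs of $b'$ are narrower than those of $b$ exactly on the right half, so it is enough to count the covered labels there. The second flow tells us where to examine the first.

In this example, an objective could be repaired by estimating the target. Theorem 2.2 shows that every repair fails on some other instance.

## 2 Theory

We map the residual to $[0,1]$ by $a\mapsto a/(1+a)$, which does not change the PIs, and still call it $A$. We assume that $A$ given $X=x$ has a density $p(a|x)$, with distribution function $F_x$. The upper bounds hold on any input space. The lower bounds use $X\sim{\rm Uniform}([0,1])$.

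Let $n,M\ge2$ and
$$\tau=1-\alpha,\qquad \kappa=\min\{\alpha,\tau\},\qquad r=\min\{1,\sqrt{\log M/n}\}.$$
We write $C$ for absolute constants and $c_\alpha$ for positive constants that depend only on $\alpha$. All proofs are in Section 6.

### 2.1 Flows and coverage gaps

A *flow* is a measurable map $b$ such that each $b_x=b(\cdot,x)$ is an increasing homeomorphism of $[0,1]$. It is *exact* if $B=b(A,X)$ is independent of $X$.

Let $G_b$ be the distribution function of $B$ and $t_b$ its smallest $\tau$-quantile. The population-calibrated PI accepts the scores up to $q_b(x)=b_x^{-1}(t_b)$. Its mean coverage gap, and the gap of $b$ over all levels, are
$$\Delta(b)={\rm E}\,|F_X(q_b(X))-\tau|,\qquad \Gamma_b(x)=\sup_t|{\rm Prob}(B\le t\mid X=x)-G_b(t)|.$$
We have $\Delta(b)\le{\rm E}\,\Gamma_b(X)$. We also have $\Delta(b)\le2\alpha(1-\alpha)$, because the conditional coverage lies in $[0,1]$ and has mean $\tau$.

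We use two elementary facts. Moving the threshold changes all conditional coverages in the same direction, so
$${\rm E}\,|{\rm Prob}(B\le t\mid X)-F_X(q_b(X))|=|G_b(t)-\tau|.\tag{1}$$
In particular, calibrating on $N$ new samples changes the mean gap by $O_P(N^{-1/2})$.

Next, let $G$ be any distribution function and $e(x)=\sup_a|G(b_x(a))-F_x(a)|$. Averaging over $X$ gives $\sup_t|G(t)-G_b(t)|\le{\rm E}\,e(X)$. Hence, as in Laplante (2026),
$$\Gamma_b(x)\le e(x)+{\rm E}\,e(X).\tag{2}$$

### 2.2 Objectives and comparisons

An *instance* is a distribution together with a list of at most $M$ flows, one of which is exact. Let ${\cal I}(M)$ be the set of all instances. Let ${\cal I}(M,\lambda,L)$ be the subset with $\lambda\le p(a|x)\le L$ on $[0,1]$. We always take $0\le\lambda\le\kappa/4$ and $L\ge4$.

A *rule* receives the list and an i.i.d. sample $S=\{(X_i,A_i)\}_{i=1}^n$, and returns a member $\hat b$ of the list. Its *risk* is ${\rm E}\,\Delta(\hat b)$.

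An *objective* is a measurable, extended real-valued function $\ell(b,S,\omega)$, where $\omega$ is a random seed shared by all candidates. It defines the rule
$$\hat b\in\arg\min_b\ell(b,S,\omega),$$
with ties broken uniformly at random. It may use $n$, $M$, $\alpha$, the law of $X$, and the values of $b$ everywhere. It may split the sample and fit auxiliary models. It may not depend on the rest of the list.

The following *comparison rule* does depend on the list. Take two disjoint parts of $S$, each of size $n_0=\lfloor n/2\rfloor$. On the first, compute the empirical $\tau$-quantile $\hat t_b$ of the transformed scores, and set $\hat q_b(x)=b_x^{-1}(\hat t_b)$. On the second, compute the sample mean $\hat D(b,b')$ of
$$\big({\bf 1}\{A\le\hat q_b(X)\}-\tau\big)\,{\rm sgn}\big(\hat q_b(X)-\hat q_{b'}(X)\big).$$
Return a minimizer of $\max_{b'}\hat D(b,b')$.

The next proposition collects three benchmarks. They follow from standard arguments and are included for contrast.

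**Proposition 2.1.**

1. *The comparison rule has risk at most $Cr$ on ${\cal I}(M)$.*
2. *Every rule has worst-case risk at least $c_\alpha r$ on ${\cal I}(M,\lambda,L)$.*
3. *Suppose the candidates are continuously differentiable in $a$, and one is exact with a uniform target. Then maximizing $\sum_i\log\partial_ab(A_i,X_i)$ has risk at most $Cr$.*

### 2.3 Arbitrary flows

The problem is thus statistically easy, and the likelihood solves it when the target is known exactly. No objective solves it when the target is only known approximately in Kolmogorov distance.

**Theorem 2.2.** *Fix $\alpha\in(0,1)$ and $R>0$, and let $\gamma=e^{-5R}$. There is $g=g(\alpha,R)>0$, with*
$$2\alpha(1-\alpha)-1/R\le g\le2\alpha(1-\alpha),$$
*for which the following holds. For every $n$, $M$, $\eta>0$, and every objective, there are a distribution with bounded density and flows $b_1,\dots,b_M$, smooth in $a$ with positive derivative, such that:*

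1. *$b_1$ is exact, and its target is within Kolmogorov distance $\eta$ of the uniform law;*
2. *$\Delta(b_j)\ge g-\eta$ for every $j\ge2$;*
3. *the objective selects $b_1$ with probability at most*
$$\min\Big\{1-\frac\gamma2,\ \frac2{\gamma M}\Big\}+\eta.$$

Neither $g$ nor $\gamma$ depends on $n$. With two candidates and small $R$, the objective is barely better than a coin toss at rejecting a flow whose gap is a fixed constant. Large $R$ gives the other extreme.

**Corollary 2.3.** *For every $n$, the worst-case risk of every objective on ${\cal I}(M)$ is at least*
$$\max\Big\{c_\alpha,\ 2\alpha(1-\alpha)-\frac{11}{\log M}\Big\}.$$

The limit $2\alpha(1-\alpha)$ is the gap of a predictor that never covers on a fraction $\alpha$ of the inputs and always covers on the rest.

### 2.4 Error Reweighting

Error Reweighting (ER) divides the raw residual by a positive function of the input (Papadopoulos et al., 2008). On our scale, an *ER flow* is one for which ${\rm logit}\,b(a,x)-{\rm logit}\,a$ depends only on $x$. The models tested in Colombo (2024) have this form, up to an input-independent increasing map.

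These flows escape Theorem 2.2. Let $Z_i={\rm logit}\,b(A_i,X_i)$ and
$$\hat C_b(s)=\frac1{n_0}\sum_{i=1}^{n_0}\Big(1-\frac{|Z_{2i}-Z_{2i-1}|}s\Big)_+,\qquad \ell_{\rm ER}(b)=\inf\Big\{s>0:\hat C_b(s)\ge\tfrac12r^{2/7}\Big\}.$$

**Proposition 2.4.** *On every instance in ${\cal I}(M)$ whose candidates are ER flows, $\ell_{\rm ER}$ has risk at most $Cr^{1/7}$.*

We do not claim that this rate is sharp. The proposition shows that passing from rescalings to general monotone flows changes what an objective can guarantee.

### 2.5 Bounded densities

Let $J=\lceil\log_2(Ln)\rceil$, and let ${\cal D}$ consist of the cells of the dyadic partitions of $[0,1]$ of generations $1,\dots,J$. For a flow $b$, move the first $n_0$ scores to the input $x$ and record where they fall:
$$\hat\pi_b(I|x)=\frac1{n_0}\sum_{i=1}^{n_0}{\bf 1}\{b_x^{-1}(b(A_i,X_i))\in I\}.$$
Evaluate these forecasts on the next $n_0$ samples, at all scales together:
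$$\ell_{\rm dyadic}(b)=\frac1{n_0}\sum_{i=n_0+1}^{2n_0}\ \sum_{I\in{\cal D}}\big(\hat\pi_b(I|X_i)-{\bf 1}\{A_i\in I\}\big)^2.\tag{3}$$

This objective uses neither a target nor a Jacobian. Its guarantee covers all confidence levels and allows all candidates to be non-exact.

**Theorem 2.5.** *Assume $p(a|x)\le L$. For any list of $M$ flows, let $\varepsilon^2=\min_b{\rm E}\,d_{\rm TV}(P_{B|X},P_B)^2$. The minimizer of (3) obeys*
$$\big({\rm E}\,\Gamma_{\hat b}(X)^2\big)^{1/2}\le J\,(4\varepsilon+Cr),$$
*where the expectation is over the sample and a new input. In particular, its risk on ${\cal I}(M,\lambda,L)$ is at most $CJr$.*

By Proposition 2.1, the risk bound is optimal up to the factor $J$. By Theorem 2.2, no objective can remove the dependence on $L$ altogether.

### 2.6 Interval objectives

Many criteria look only at the PIs at the level of interest. Examples are the average size, the pinball loss, and conditional coverage diagnostics.

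An *interval objective* is a measurable function $\ell(q_b,S,\omega)$. It is given the entire population-calibrated threshold function $q_b$ and no other information about $b$.

**Theorem 2.6.** *Let $0\le\lambda\le\kappa/4$, $L\ge4$, and*
$$\psi=\min\Big\{1,\ r\sqrt{\frac L{\lambda+r}}\Big\}.$$
*Every interval objective has worst-case risk at least $c_\alpha\psi$ on ${\cal I}(M,\lambda,L)$. The pinball objective*
$$\sum_{i=1}^n\big(A_i-q_b(X_i)\big)\big(\tau-{\bf 1}\{A_i\le q_b(X_i)\}\big)$$
*has risk at most $C\psi$ on the same set.*

For $\lambda=0$, the rate is $\min\{1,(L^2\log M/n)^{1/4}\}$. For $\lambda\ge r$, it is $\min\{1,r\sqrt{L/\lambda}\}$ up to constants. The polynomial dependence on density bounds in analyses of quantile regression is therefore necessary for every interval objective. Theorem 2.5 avoids it on the same instances by using the whole flow.

## 3 Implementation

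Table 1 summarizes the results.

| The rule sees | No density bound | Densities at most $L$ |
|---|---|---|
| one population-calibrated PI at a time | order $1$ | order $\min\{1,\sqrt{Lr}\}$ |
| one flow at a time | order $1$ | between $c_\alpha r$ and $Cr\log(Ln)$ |
| pairs of flows | order $r$ | order $r$ |

*Table 1: Minimax risk for fixed $\alpha$ and $L\ge4$ when one of $M$ candidates is exact.*

For each candidate, (3) requires $O(n^2)$ evaluations of $b$ or its inverse and $O(n^2J)$ further operations. The comparison rule requires $O(nM^2)$ operations once the thresholds are computed.

Both can be used to select among pre-trained flows. The statistical bounds also apply to a network with $W$ weights stored in $k$ bits each, for which $\log M\le Wk$. We make no claim about optimizing these criteria efficiently over such a class.

## 4 Related work

**Calibration training.** Trained score transformations go back to ER and are developed in Colombo (2023, 2024). Laplante (2026) proves that, for i.i.d. data, conditional validity of split CP at all levels and sample sizes is equivalent to independence of the score and the input. That work also bounds the gap by the error of a conditional distribution estimate. Such bounds describe what happens once a good flow has been found. Our results concern whether an objective can find it.

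**Quantile regression.** Romano et al. (2019) and Plassier et al. (2025) localize CP through conditional quantiles. The upper bound of Theorem 2.6 uses the known relations between excess pinball risk and estimation or coverage error (Steinwart and Christmann, 2011; Kiyani et al., 2024). The matching lower bound over all interval objectives is, to our knowledge, new. Plassier et al. (2025) argue that learning a factorizing flow typically requires more data than learning one quantile. Theorems 2.5 and 2.6 give the opposite worst-case ordering when the list contains an exact flow.

**Coverage diagnostics.** Cauchois et al. (2021) and Braun et al. (2025) propose measures of conditional coverage. Zhou et al. (2026) and Min et al. (2026) use such measures for selection. The consistency theorem of Zhou et al. assumes that an auxiliary estimate of the conditional coverage converges uniformly. Theorem 2.2 shows that any criterion evaluated on one candidate at a time needs some assumption to have a uniform guarantee. Min-max methods such as that of Bao et al. (2026) fall outside the theorem if their test functions are built from the other candidates.

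**Impossibility results and comparisons.** Vovk (2012) and Barber et al. (2021) show that informative distribution-free conditional validity is impossible for any procedure. In our setting the problem is solvable, and the obstruction applies only to objectives. The comparison rule follows Yatracos (1985) and regression depth (Rousseeuw and Hubert, 1999). Baraud et al. (2017) use comparisons to avoid known failures of the likelihood. Aiyer et al. (2026) distinguish score functions from general evaluation algorithms for generative models and exhibit failures of the perplexity. We are not aware of an earlier result that excludes all objectives for flows when an exact candidate is present.

**Techniques.** Our use of Ramsey's theorem is inspired by Alon et al. (2019). The additivity step is a statistical counterpart of Arrow's theorem (Arrow, 1950) and its randomized form (McLennan, 1980). Its proof uses the Hilbert matrix and the logarithmic norm of triangular truncation (Kwapień and Pełczyński, 1970). The objective $\ell_{\rm ER}$ defines a generalized S-estimator (Croux et al., 1994), and (3) is a kernel score (Gneiting and Raftery, 2007).

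## 5 Discussion and limitations

Theorem 2.2 is a worst-case statement. Its instance depends on the objective and on $n$, its flows have many knots, and its density bound comes from Ramsey's theorem and may be enormous. It does not exclude consistency for a fixed distribution, or good behaviour for a restricted architecture. It also does not apply to a criterion tailored to the list, which could simply encode the comparison rule.

Theorem 2.6 concerns one level and population-calibrated thresholds. It does not cover criteria that inspect several levels of a flow or recalibrate it within the training sample. All positive results are for finite lists, and we report no experiments.

Two questions remain open. One is the exact dependence on $L$ for objectives that see the whole flow, which we show is unbounded and at most of order $\log(Ln)$. The other is which architectures, between ER and general monotone maps, admit a distribution-free objective.

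## 6 Proofs

Auxiliary notation is local to each proof. We use four classical results.

- **DKW inequality.** The empirical distribution function of $k$ i.i.d. variables has uniform error above $t$ with probability at most $2e^{-2kt^2}$.
- **Ramsey's theorem.** For every finite colouring of the $s$-element subsets of an infinite set, there is an infinite subset whose $s$-element subsets all have the same colour.
- **Hilbert's inequality.** A finite square matrix with zero diagonal and off-diagonal entries $1/(j-i)$ has operator norm at most $\pi$.
- **Tensorization** (Witsenhausen, 1975). For independent pairs $(U_i,V_i)$, the maximal correlation between the vectors $U$ and $V$ is the largest of the maximal correlations of the pairs.

### Proof of Theorem 2.2

Steps 1–4 bound the success probability in an idealized experiment. Steps 5 and 6 turn that experiment into an instance.

**Step 1. A random distortion.**

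Let $\sigma$ be the logistic distribution function and $w$ its density. Draw $T\sim w$, then $Z$ uniformly on $[T-R,T+R]$, then $T'$ from $w$ conditioned on $[Z-R,Z+R]$. Given $Z$, the variables $T$ and $T'$ are i.i.d.

Let $\Lambda(\xi)=(2R-|\xi|)_+/(4R^2)$. This is the density of the difference of two independent uniform variables on $[-R,R]$. We construct a random increasing $C^1$ bijection $h$ of $\mathbb R$, independent of $T$, with three properties.

- **(D1)** $(T,h(T))$ has the law of $(T,T')$.
- **(D2)** The law of $h$ is at least $\gamma$ times the law of a translation by $\xi\sim\Lambda$. Moreover, given $(T,h(T))$, the map $h$ is the translation by $h(T)-T$ with probability at least $\gamma$.
- **(D3)** The density $w_h=(w\circ h)h'$ obeys $w_h\ge c_Rw$, for a constant $c_R>0$.

Let $\Psi_z$ be the distribution function of $w$ conditioned on $[z-R,z+R]$. Since $|(\log w)'|\le1$, its density on that interval lies between $e^{-2R}/(2R)$ and $e^{2R}/(2R)$. Set
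$$\phi(t,s)={\rm Prob}(T'\le s\mid T=t)=\frac1{2R}\int_{t-R}^{t+R}\Psi_z(s)\,dz.$$
On the strip $|s-t|<2R$,
$$\partial_s\phi=\frac1{2R}\int_{\max(s,t)-R}^{\min(s,t)+R}\Psi_z'(s)\,dz,\qquad -\partial_t\phi=\frac{\Psi_{t-R}(s)-\Psi_{t+R}(s)}{2R}.$$
Both functions are continuous and lie between $e^{-2R}\Lambda(s-t)$ and $e^{2R}\Lambda(s-t)$. For the second, note that $\Psi_{t+R}(s)=0$ if $s\le t$ and $\Psi_{t-R}(s)=1$ if $s\ge t$.

It follows that
$$\phi_1(t,s)=\frac{\phi(t,s)-e^{-3R}\int_{-\infty}^{s-t}\Lambda}{1-e^{-3R}}$$
is strictly increasing in $s$ and strictly decreasing in $t$ on the strip, and goes from $0$ to $1$ across it. For $v\in(0,1)$, the equation $\phi_1(t,h_v(t))=v$ defines a $C^1$ map with
$$|h_v(t)-t|<2R,\qquad h_v'\ge e^{-4R}-e^{-5R}.$$

With probability $e^{-3R}$, let $h$ be a translation by $\xi\sim\Lambda$. Otherwise, let $h=h_v$ with $v$ uniform. Then $h(t)$ has distribution function $\phi(t,\cdot)$, which gives (D1). The conditional weight of the translation is $e^{-3R}\Lambda(s-t)/\partial_s\phi\ge\gamma$, which gives (D2). The bounds on $h(t)-t$ and $h'$ give (D3).

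Let $t_\tau=\sigma^{-1}(\tau)$ and $c(h)=\sigma(h^{-1}(t_\tau))$. By (D1), ${\rm E}\,c(h)=\tau$. Define
$$g={\rm E}\,|c(h)-\tau|={\rm Prob}\big(T\text{ and }T'\text{ are on opposite sides of }t_\tau\big).$$
The first expression gives $g\le2\alpha(1-\alpha)$. Since $\Psi_z'\ge w$ on its support, the density of $(T,T')$ is at least $w(t)w(s)(1-|t-s|/(2R))_+$. Two independent logistic variables have mean distance $2\int\sigma(1-\sigma)=2$. Hence $g>0$ and $g\ge2\alpha(1-\alpha)-1/R$.

**Step 2. Making the objective depend only on order.**

Split the input space into $D\ge n$ equal *cells* and fix an integer $K$. Fix disjoint closed intervals $I_1<I_2<\cdots$ of positive length in $(0,1)$, called *slots*.

A *table* $u$ assigns $K$ slots, its *knots*, to every cell. For each table, choose a flow $b_u$ that is smooth in $a$ with positive derivative and does not vary with $x$ within a cell. In each cell, it must map the $k$-th smallest knot affinely onto
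$$U_k=\Big[\frac{2k-1}{2K+1},\frac{2k}{2K+1}\Big].$$

A *configuration* consists of:

- a list of at most $M$ tables;
- $n$ distinct *sampled cells* $x_1,\dots,x_n$;
- for each sampled cell, a *pin*, i.e. a slot that is a knot of every table in that cell.

We require that no other slot is used twice, and that the knots of each cell precede those of the next cell. The *pattern* of a configuration records the sampled cells and, within each cell, the order of the knots and the tables that own them. There are finitely many patterns.

A configuration generates a sample: $X_i$ is uniform in the cell $x_i$ and $A_i$ is uniform in its pin. Let $\Omega$ collect these relative positions and the seed $\omega$. Give each table an independent uniform *tag*, and call $(\ell(b_u,S,\omega),{\rm tag})$ its *value*. Ordering the values lexicographically gives a random ranking of the tables. The objective selects the first.

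For a pattern that uses $s$ slots, every set of $s$ slots determines one configuration. Colour the set by a fine rounding of the law of the ranking. Apply Ramsey's theorem successively to all patterns. Then let the rounding become finer and pass to a convergent subsequence.

This yields a law $\Pi$ on rankings for each pattern, with the following property. For every $\zeta>0$, there is an infinite *$\zeta$-homogeneous* set of slots on which every configuration has a ranking law within $\zeta$, in total variation, of the law $\Pi$ of its pattern. These limit laws are consistent under deletion of tables, because the value of a table does not depend on the others.

**Step 3. Additivity.**

Fix a pattern for $j<M$ tables $u^1,\dots,u^j$. Add a table $v$, and fix the rank of each pin among the knots of $v$. It remains to choose, in each cell $x$, how the knots of $v$ are interleaved with the others. Call this choice $z_x$. Let $\varphi(z)$ be the $\Pi$-probability of the event
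$$u^1\text{ is first among }u^1,\dots,u^j,\quad\text{and }v\text{ is ranked before }u^1.\tag{4}$$
We claim that there are functions $\varphi_x$ with
$$\varphi(z)=\sum_{x=1}^D\varphi_x(z_x).\tag{5}$$

Any two choices of $z_x$ are connected by *swaps*, which exchange a knot of $v$ with an adjacent knot of another table, neither being a pin. It therefore suffices to show that the mixed second difference of $\varphi$ vanishes for any two swaps in different cells.

Realize the pattern in a $\zeta$-homogeneous set, reserving a block of $d$ consecutive slots of that set for each of the two swaps. Put the two affected knots of the $u$-tables at positions $i=(i_1,i_2)$ of the blocks. Put those of $v$ at positions $k=(k_1,k_2)$.

The sample does not depend on these positions. Given $\Omega$ and the tags, the indicator of (4) is therefore a $d^2\times d^2$ matrix of the form
$$\Theta_{ik}={\bf 1}\{f_2(k)<f_1(i)\}.$$
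Here $f_2$ is the value of $v$. The quantity $f_1$ is the value of $u^1$ if it is first among the $u$-tables, and a bottom element otherwise.

Replace the values of $f_1$ and $f_2$ by their joint ranks, written in binary. Group the entries with $\Theta_{ik}=1$ by the first bit at which the two ranks differ. This writes $\Theta$ as a sum of $O(\log d)$ layers. Each layer is a union of rectangles, one for each common prefix, with disjoint row sets and disjoint column sets.

Let $\Sigma$ be the $d\times d$ matrix with zero diagonal and
$$\Sigma_{ab}=\frac1{H_d\,(b-a)},\qquad H_d=\sum_{a<b}\frac1{b-a}\sim d\log d.$$
By Hilbert's inequality, $\|\Sigma\otimes\Sigma\|\le\pi^2/H_d^2$. A rectangle with $a$ rows and $b$ columns thus has inner product at most $\pi^2\sqrt{ab}/H_d^2$, in absolute value, with $\Sigma\otimes\Sigma$. By Cauchy–Schwarz, a layer contributes at most $\pi^2d^2/H_d^2$. Hence
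$$|\langle\Theta,\Sigma\otimes\Sigma\rangle|=O(1/\log d).$$

The entries of $\Sigma$ are positive with sum $1$ above the diagonal, and negative with sum $-1$ below it. The expectation of the inner product therefore equals the mixed second difference of $\varphi$, up to an error of $4\zeta$. Letting $d\to\infty$ and $\zeta\to0$ proves (5).

**Step 4. The idealized experiment.**

Fix distinct sampled cells. Independently in each cell, let $h^1$ be the identity and let $h^2,\dots,h^M$ be independent copies of $h$. Then generate real points as follows.

- In an unsampled cell, table $j$ receives $K$ independent points with density $w_{h^j}$.
- In a sampled cell, all tables share one point $T\sim w$, the pin. Table $j$ also receives $K-1$ independent points with density $w_{h^j}$.

The order of the points defines a pattern. Let $p_j$ be the probability, under $\Pi$ and averaged over the pattern, that table 1 is first among the first $j$ tables.

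To turn real points into actual tables, send the point $y$ of cell $x$ to slot number $(x-1)H+\lceil H\sigma(y)\rceil$ of a $\zeta$-homogeneous set. If two points of one table collide, replace that table by a fixed default. As $H\to\infty$, distinct points receive distinct slots, in the same order, with probability tending to one. Thus probabilities computed with the actual objective converge to those computed with $\Pi$ when $H\to\infty$ and then $\zeta\to0$.

We claim that
$$p_{j+1}\le p_j-\frac\gamma2p_j^2.\tag{6}$$

The difference $p_j-p_{j+1}$ is the probability of (4), with $v$ equal to table $j+1$. Condition on the points of the first $j$ tables. In every sampled cell, condition also on $T'=h^{j+1}(T)$ and on the rank of the pin in $v$. Given $(T,h^{j+1})$, this rank has law $1+{\rm Binomial}(K-1,\sigma(T'))$, so it carries no further information about $h^{j+1}$.

The interleavings $z_x$ are now independent. By (D2), the law of each has the form $\gamma\mu_x+(1-\gamma)\mu_x'$, where $\mu_x$ is its law when $h^{j+1}$ is a translation. The translation is by $T'-T$ in sampled cells and by $\xi\sim\Lambda$ elsewhere. By (5) and $\varphi\ge0$,
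$${\rm E}\,\varphi=\gamma\,{\rm E}_{\otimes\mu_x}\varphi+(1-\gamma)\,{\rm E}_{\otimes\mu_x'}\varphi\ \ge\ \gamma\,{\rm E}_{\otimes\mu_x}\varphi.$$
Additivity is what gives the factor $\gamma$ here, in place of $\gamma^D$. It remains to show that (4) has probability at least $p_j^2/2$ in the experiment where all the maps $h^{j+1}$ are these translations.

We realize that experiment symmetrically, with two families of $j$ tables.

- In a sampled cell, draw $Z$ from its marginal law in Step 1, and then $T,T'$ independently given $Z$. Generate one family with pin $T$ and shift it by $-T$. Generate the other with pin $T'$ and shift it by $-T'$.
- In an unsampled cell, generate two independent families and shift them by independent uniform variables on $[-R,R]$.

A shift does not change the pattern within a family. The first family, together with the leading table of the second, has exactly the pattern law of the translation experiment.

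Map the points to slots. All pins are at $0$, so the sample depends only on $\Omega$. Given $\Omega$ and the variables $Z$, the two families with their tags are i.i.d.

Let $E$ and $E'$ be the events that the leading table is first within the respective family. Jensen's inequality gives ${\rm Prob}(E\cap E')\ge{\rm Prob}(E)^2$. By symmetry, on half of this probability the second leading table is ranked before the first. So (4) has probability at least ${\rm Prob}(E)^2/2$. Letting $H\to\infty$ and $\zeta\to0$ proves (6).

Since $p_1=1$, (6) gives $p_M\le p_2\le1-\gamma/2$. It also gives $1/p_{j+1}\ge1/p_j+\gamma/2$. Therefore, for all $D$ and $K$,
$$p_M\le\min\{1-\gamma/2,\ 2/(\gamma M)\}.\tag{7}$$

**Step 5. Making the first flow exact.**

Let $m<K$. Draw $T_1,\dots,T_m$ i.i.d. from $w$ and set $k_a=\lceil K\sigma(T_a)\rceil$. These ranks are i.i.d. uniform and are common to all cells.

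Independently in each cell $x$, draw distortions $h_x^j$ as before, and proceed as follows.

- Table 1 receives $K$ independent logistic points. Those of ranks $k_1,\dots,k_m$ are the *active points* $Y_{x,1},\dots,Y_{x,m}$.
- Each table $j\ge2$ receives copies of all active points, and $K-m$ independent points with density $w_{h_x^j}$.

Map the points to slots as in Step 4, and let $b_1,\dots,b_M$ be the resulting flows. Given that $X$ is in cell $x$, let $A$ be uniform on the slot of a uniformly chosen active point of that cell.

This distribution has a bounded density. With probability tending to one as $K$ and then $H$ grow, there are no repeated ranks and no collisions. In that case $b_1(A,X)$ is uniform on $\bigcup_aU_{k_a}$ in every cell, so $b_1$ is exact.

Sample $i$ chooses a cell $x_i$ and an index $a_i\le m$. Except with probability $n^2/D+n^2/m$, the cells are distinct and so are the indices. Condition on such a choice, and call the points $Y_{x_i,a_i}$ the pins.

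Now replace the copies of all other active points in tables $2,\dots,M$, one at a time, by fresh points with density $w_{h_x^j}$. There are at most $DmM$ replacements. Since the ranks $k_{a_i}$ are independent and uniform, the final result is the experiment of Step 4. We show that each replacement changes the probability of selecting table 1 by $o(1)$ as $K\to\infty$, uniformly in the objective and in the assignment of slots.

Consider the copy of $Y=Y_{x,a}$ in table $j$. Condition on the distortions, the ranks, the other active points, the other cells, $\Omega$, and the tags. This fixes the sample. Let $\rho$ be the ratio of the conditional density of $Y$ to $w_{h_x^j}$.

Conditionally, $\sigma(Y)$ is a Beta variable, rescaled to the interval between the images of the neighbouring active points, or $0$ and $1$ where there is no neighbour. Its parameters are the two adjacent rank differences. For fixed $m$, the length of the interval and the parameters divided by $K$ are bounded away from zero in probability. Stirling's formula and (D3) give
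$$\sup\rho=O_P(\sqrt K).$$

Let $V=(V_1,\dots,V_{K'})$, with $K'\ge K-m$, be the independent points of table $j$ in cell $x$ after the replacement. The value of table $j$ is a symmetric function $f_2(V)$. Let $f_1$ be the value of table 1 if it is first among the tables other than $j$, and a top element otherwise. Table 1 is selected exactly when $f_1<f_2(V)$.

For each $i$, independently draw $f_{1,i}$ from the conditional law of $f_1$ given $Y=V_i$. Define
$$\hat G(t)=\frac1{K'}\sum_{i=1}^{K'}\rho(V_i){\bf 1}\{f_{1,i}<t\},\qquad G(t)={\rm E}\,\hat G(t)={\rm Prob}(f_1<t).$$
Before the replacement, one coordinate of $V$ equals $Y$. By a change of measure and the symmetry of $f_2$, the selection probability is ${\rm E}\,\hat G(f_2(V))$. After the replacement, $f_1$ and $V$ are independent, so it is ${\rm E}\,G(f_2(V))$.

Symmetrize, sort the terms by $f_{1,i}$, and apply Doob's $L^2$ inequality to the partial sums. This gives
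$${\rm E}\sup_t|\hat G(t)-G(t)|\le4\sqrt{{\rm E}\,\rho(V_1)^2/K'}\le4\sqrt{\sup\rho/K'}=O_P(K^{-1/4}).$$
The conditional probabilities differ by at most this amount, and also by at most one. Their averages therefore differ by $o(1)$, as claimed.

**Step 6. The gaps of the other flows.**

Fix $j\ge2$, and let $t$ be the right endpoint of $U_{\lfloor\tau K\rfloor}$. In cell $x$, the probability of $b_j(A,X)\le t$ is the fraction of active points whose rank in table $j$ is at most $\tau K$.

As $K\to\infty$, we have $Y_{x,a}\to T_a$ in probability, and its rank in table $j$, divided by $K$, tends to $\sigma(h_x^j(T_a))$. The fraction therefore converges to
$$\frac1m\#\{a:T_a\le(h_x^j)^{-1}(t_\tau)\}.$$
By DKW, this is within $O_P(m^{-1/2})$ of $c(h_x^j)$, uniformly in $x$ and $j$.

The variables $c(h_x^j)$ are i.i.d., with mean $\tau$ and mean absolute deviation $g$. By the law of large numbers over the cells and (1), all the gaps $\Delta(b_j)$ are close to $g$ with high probability. DKW also shows that the target of $b_1$ is close to uniform.

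Choose $m$ and $D$ large, then $K$ large, then $\zeta$ small, and finally $H$ large. The random instance satisfies claims 1 and 2 with probability arbitrarily close to one. Its average probability of selecting $b_1$ exceeds the bound (7) by an arbitrarily small amount. Some realization therefore satisfies all three claims. $\square$

### Proof of Corollary 2.3

Let $\eta\to0$ in Theorem 2.2. The choice $R=1$ gives a worst-case risk of at least $g(\alpha,1)e^{-5}/2$. The choice $R=(\log M)/10$ gives $\gamma=M^{-1/2}$ and a worst-case risk of at least
$$g\Big(1-\frac2{\sqrt M}\Big)\ge2\alpha(1-\alpha)-\frac{10}{\log M}-\frac1{\sqrt M}.$$
Here we used $g\le1/2$. The claim follows from $\sqrt M\ge\log M$. $\square$

### Proof of Proposition 2.4

Let $C_b={\rm E}\,\hat C_b$, $p=r^{2/7}/2$, and $\delta=\max_b\sup_s|\hat C_b(s)-C_b(s)|$. The triangular kernel is a mixture of the indicators ${\bf 1}\{|z|\le t\}$. Hence DKW and a union bound give ${\rm E}\,\delta\le Cr$.

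Fix the sample. Let $b_*$ be exact, $s=\ell_{\rm ER}(\hat b)$, and $C_*=C_{b_*}(s)$. The functions $\hat C_b$ are continuous and nondecreasing, and $s\le\ell_{\rm ER}(b_*)$. So
$$C_{\hat b}(s)\ge p-\delta,\qquad C_*\le p+\delta.$$

Write ${\rm logit}\,\hat b(A,X)=Z+d(X)$, where $Z={\rm logit}\,b_*(A,X)$ is independent of $X$. Let $\mu(z)={\rm Prob}(z<Z\le z+s)$. Then $\int\mu=s$ and $\int\mu^2=sC_*$. For an independent copy $X'$ of $X$,
$$C_*-C_{\hat b}(s)=\frac1{2s}\,{\rm E}\int\big(\mu(z-d(X))-\mu(z-d(X'))\big)^2dz.\tag{8}$$
In particular, $|C_*-p|\le\delta$, and (8) is at most $2\delta$.

Let $t\ge s$. The sequence $a_k=\mu(z+kt)$, $k\in\mathbb Z$, has $\|a\|_1\le1$. Let $\nabla a$ be its sequence of differences. As in Nash's inequality, the bounds $\|a\|_2^2\le\|a\|_1\|a\|_\infty$ and $\|a\|_\infty^2\le2\|a\|_2\|\nabla a\|_2$ imply
$$\|a\|_2^2\le\big(2\|a\|_1\|\nabla a\|_2\big)^{2/3}.$$
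Integrate over $z\in[0,t]$ and apply Hölder's inequality:
$$\frac1s\int\big(\mu(z+t)-\mu(z)\big)^2dz\ge\frac{C_*^3}4.$$
By (8), ${\rm Prob}(|d(X)-d(X')|\ge s)\le16\delta/C_*^3$.

An interval of length $s/2$ has $Z$-probability at most $\sqrt{2C_*}$. A shift by less than $s$ therefore changes the distribution function of $Z$ by at most $\sqrt{8C_*}$. Comparing the conditional laws at $X$ and $X'$ gives
$$\Delta(\hat b)\le{\rm E}_X\Gamma_{\hat b}(X)\le\sqrt{8C_*}+16\delta/C_*^3.$$
Use this bound on the event $\delta\le p/2$, whose complement has probability at most $Cr/p$. The risk is at most $C(\sqrt p+r/p^3)\le Cr^{1/7}$. $\square$

### Proof of Theorem 2.5

We first record a standard selection bound. Suppose $M$ variables $W_b$ obey $|W_b|\le V$ and ${\rm E}W_b^2\le V{\cal E}_b$, where ${\cal E}_b={\rm E}W_b$. If $\hat b$ minimizes the mean $\bar W_b$ over $k$ i.i.d. samples, then
$${\rm E}\,{\cal E}_{\hat b}\le2\min_b{\cal E}_b+\frac{4V\log M}k.\tag{9}$$
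Indeed, $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives ${\rm E}\exp\{k({\cal E}_b/2-\bar W_b)/(2V)\}\le1$. Summing over $b$ and using Jensen's inequality gives ${\rm E}\max_b({\cal E}_b/2-\bar W_b)\le2V\log M/k$, which implies (9).

The theorem is trivial if $r=1$, so assume $r<1$. Consider the vectors, indexed by ${\cal D}$,
$$\Phi(a)=({\bf 1}\{a\in I\})_I,\qquad\pi(x)={\rm E}(\Phi(A)\mid X=x).$$
Condition on the first $n_0$ samples, and let
$$W_b=\|\hat\pi_b(X)-\Phi(A)\|^2-\|\pi(X)-\Phi(A)\|^2.$$
Then ${\cal E}_b={\rm E}_X\|\hat\pi_b(X)-\pi(X)\|^2$. Each squared norm in $W_b$ is at most $2J$, so (9) applies with $V=8J$.

For fixed $b$ and $x$, the total variance of $\hat\pi_b(x)$ is at most $J/n_0$. Its bias at $I$ is $P_B(b_x(I))-P_{B|X=x}(b_x(I))$. Within one generation, the squared biases sum to at most $2d_{\rm TV}(P_{B|X=x},P_B)^2$. Therefore
$${\rm E}\,\|\hat\pi_{\hat b}(X)-\pi(X)\|^2\le4J\varepsilon^2+\frac{J(2+32\log M)}{n_0}.$$

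Let $G$ be the empirical distribution function of the first $n_0$ scores transformed by $\hat b$, and define $e(x)$ as in (2). For $0<k<2^J$, the interval $[0,k2^{-J}]$ is a disjoint union of at most $J$ members of ${\cal D}$. Between consecutive grid points, $F_x$ grows by at most $L2^{-J}\le1/n$. Cauchy–Schwarz and monotonicity give
$$e(x)\le\sqrt J\,\|\hat\pi_{\hat b}(x)-\pi(x)\|+1/n.$$
By (2), $({\rm E}\,\Gamma_{\hat b}^2)^{1/2}\le2({\rm E}\,e^2)^{1/2}$, and the claim follows. $\square$

### Proof of Theorem 2.6

**Upper bound.** Assume $r<1$, since otherwise $\psi=1$. Let $q_*$ be the threshold function of the exact flow. The excess pinball risk of $b$ is
$${\cal E}_b={\rm E}\int_{q_*(X)}^{q_b(X)}(F_X(a)-\tau)\,da.$$
The density bounds give
$${\cal E}_b\ge\frac{\Delta(b)^2}{2L},\qquad{\cal E}_b\ge\frac\lambda2\,{\rm E}(q_b-q_*)^2.$$
The loss difference is bounded by $|q_b-q_*|\le1$. Hoeffding's inequality and a union bound give ${\rm E}\,{\cal E}_{\hat b}\le Cr$. If $\lambda>0$, (9) with $V=2/\lambda$ gives ${\rm E}\,{\cal E}_{\hat b}\le8r^2/\lambda$. Together, these imply ${\rm E}\,\Delta(\hat b)\le C\psi$.

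**Lower bound: parameters.** Increasing $\lambda$ only shrinks the set of instances, so we replace it by $\max\{\lambda,\kappa r/4\}$. It then suffices to prove a lower bound of $c_\alpha\min\{1,r\sqrt{L/\lambda}\}$. Set
$$\beta=\frac1{512},\qquad\delta=\frac\beta4,\qquad\theta=\frac{\kappa\delta}4,$$
$$W=\frac{\theta r}\lambda,\qquad\epsilon=\theta^2\min\{1,r\sqrt{L/\lambda}\},\qquad d=\frac\epsilon L.$$
Then $W\le\delta<1/6$, $d\le W/2$, $\lambda W=\theta r$, and $\epsilon d/W\le\theta^3r$.

We use two kinds of conditional law. Each has its $\tau$-quantile at $1/2+y$, with $|y|\le W$.

- The *flat* law has density $\lambda$ on the middle third of $[0,1]$. It is uniform on each outer third, with masses $\tau-\lambda(1/6+y)$ on the left and $\alpha-\lambda(1/6-y)$ on the right.
- The *spiked* law has a centre $c$ and a sign $s$, with $y=c+sd$. Start from the flat law and add mass $\epsilon$ uniformly on $1/2+[c-d,c+d]$. Take this mass from the left third if $s=1$ and from the right third if $s=-1$.

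The outer masses are at least $\kappa/2$, and all densities lie in $[\lambda,L]$.

**The random instance.** Split the input space into $2D$ equal cells, grouped in pairs. Independently for each pair, draw $y^1,\dots,y^M$ in one of two equally likely ways.

- *Flat pair.* The $y^j$ are i.i.d. uniform on $[-W,W]$.
- *Spiked pair.* Draw $c$ from the symmetric triangular density $\pi$ on $[-W/2,W/2]$. Set $y^j=c+s_jd$, with i.i.d. uniform signs $s_j$.

The first cell of the pair has the conditional law determined by $y^1$, or by $(c,s_1)$. The second has the law with all these parameters negated.

Let $b_1(\cdot,x)=F_x$, which is exact. For $j\ge2$, let $b_j(\cdot,x)$ be the distribution function of the flat law with parameter $\pm y^j$ in the two cells. The coverage errors of the event $b_j(A,X)\le\tau$ in these cells are
$$\pm\Big(\lambda(y^j-y^1)+\frac\epsilon2(s_j-s_1){\bf 1}\{\text{spiked}\}\Big).$$
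They cancel, so $q_{b_j}=1/2\pm y^j$. The errors have size at least $\epsilon$ on spiked pairs with $s_j\ne s_1$. Hence, with probability tending to one as $D\to\infty$, we have $\Delta(b_j)\ge\epsilon/5$ for all $j\ge2$.

With probability tending to one, the samples also fall in distinct pairs. Condition on such a sample and on $\omega$. The construction is invariant under negation, so we may treat each sampled cell as the first of its pair. From now on, $y^j$ denotes the vector over all pairs, and the objective is a fixed function $\ell(y^j)$.

Call a pair *outer* if it contains a sample whose score lies in an outer third. For every other pair, condition also on its kind and on $c$. The density in the middle third depends only on these, so $y^1,\dots,y^M$ remain i.i.d. at such pairs. Different pairs remain independent.

**A tilted competitor.** Consider an outer pair with its score on the left, and let $m_0=\tau-\lambda/6\ge\kappa/2$. The right case is symmetric, with $\alpha$ in place of $\tau$. Up to the common normalizing constant $2m_0-\epsilon/2$, the posterior density of $y^1$ is
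$$\mu(y)=\frac{m_0-\lambda y}{2W}+\frac12\sum_{s=\pm1}\pi(y-sd)\big(m_0-\lambda y-\epsilon{\bf 1}\{s=1\}\big).$$
The spiked part of the posterior density of $y^2$ is
$$\nu(y)=\frac12\sum_{s=\pm1}\pi(y-sd)\big(m_0-\lambda(y-sd)-\epsilon/2\big),$$
and its flat part has mass $m_0$.

The function $\tilde u=(\mu-\nu)/m_0$ integrates to one on $[-W,W]$, and
$$m_0\tilde u(y)=\frac{m_0-\lambda y}{2W}-\Big(\lambda d+\frac\epsilon2\Big)\frac{\pi(y-d)-\pi(y+d)}2.$$
Since $\pi$ is $4/W^2$-Lipschitz and $\lambda d\le\epsilon/2$,
$$|2W\tilde u(y)-1|\le\frac{\lambda W+8\epsilon d/W}{m_0}\le\delta r.\tag{10}$$
Thus $\tilde u$ is a density. Generate a vector $\tilde y$ like a competitor $y^j$, except that on flat outer pairs it is drawn from $\tilde u$. By construction, $\tilde y$ and $y^1$ have the same marginal law.

**The tilted competitor wins with constant probability.** At pairs that are not outer, $\tilde y$ and $y^1$ are independent.

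At an outer pair, the flat kind has posterior probability at least $1/2$. Given that kind, the two coordinates are independent, with densities at least $1/(4W)$. Their common marginal density is at most $4/W$. Their joint law therefore dominates $\beta$ times the product of its marginals, so their maximal correlation is at most $1-\beta$. By tensorization, the same bound holds for the vectors.

Let $t$ be a median of $\ell(y^1)$. The events $\ell(y^1)\ge t$ and $\ell(\tilde y)\le t$ each have probability at least $1/2$. Hence
$${\rm Prob}\big(\ell(\tilde y)\le\ell(y^1)\big)\ge\frac14-\frac{1-\beta}4=\frac\beta4.$$

**Hiding it among the true competitors.** Given also $y^1$ and all kinds and centres, the competitors are i.i.d. with some law $Q$, and $\tilde y$ has a law $\tilde Q$. By (10) and $nr^2\le\log M$,
$$\chi^2(\tilde Q\|Q)\le(1+\delta^2r^2)^n-1\le M^{\delta^2}-1\le\delta^2(M-1).\tag{11}$$

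Replace a uniformly chosen competitor by $\tilde y$. This multiplies the joint density of the competitors by
$$\frac1{M-1}\sum_{j\ge2}\frac{d\tilde Q}{dQ}(y^j),$$
which has mean one and variance at most $\delta^2$. The change in total variation is at most $\delta/2$.

So, with probability at least $\beta/4-\delta/2=\beta/8$, some true competitor scores no worse than $b_1$. On that event, a competitor is selected with probability at least $1/2$. Letting $D\to\infty$ shows that the worst-case risk is at least $\beta\epsilon/80$. $\square$

### Proof of Proposition 2.1

**Claim 1.** Let $D(b,b')$ be the expectation of $\hat D(b,b')$ given the first part of the sample. Set
$$e_1=\max_b|G_b(\hat t_b)-\tau|,\qquad e_2=\max_{b,b'}|\hat D(b,b')-D(b,b')|.$$
DKW, Hoeffding's inequality, and union bounds give ${\rm E}(e_1+e_2)\le Cr$.

For an exact $b_*$, we have $D(b_*,b')\le e_1$ for all $b'$. The definition of $\hat b$ then gives $D(\hat b,b_*)\le e_1+2e_2$. By monotonicity of $F_x$,
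$${\rm E}_X|F_X(\hat q_{\hat b}(X))-F_X(\hat q_{b_*}(X))|=D(\hat b,b_*)+D(b_*,\hat b)\le2e_1+2e_2.$$
Applying (1) to both flows gives $\Delta(\hat b)\le4e_1+2e_2$.

**Claim 2.** Use the previous construction with $\lambda=\kappa/4$ and only flat pairs. The $M$ flows are then i.i.d. Let $P_j$ be the law of the sample when $b_j$ is the conditional distribution function, and choose $j$ uniformly. Let $P_0$ correspond to $y=0$ everywhere.

The likelihood ratio of one sample lies within $\delta r$ of one. As in (11), $\chi^2(P_j\|P_0)\le\delta^2(M-1)$. For any rule, Cauchy–Schwarz gives
$$\frac1M\sum_jP_j(\hat b=b_j)\le\frac1M+\frac{\delta\sqrt{M-1}}M\sum_j\sqrt{P_0(\hat b=b_j)}\le\frac12+\delta.$$
As the number of cells grows, the gap of every wrong flow tends to $2\lambda W/3=2\theta r/3$. This proves the claim.

**Claim 3.** Each $\partial_ab(a,x)$ is a conditional density, and one of them equals $p(a|x)$. Let $1-H_b^2$ be the Hellinger affinity between the joint law defined by $b$ and the true law. Taking $G$ uniform in (2) gives $\Delta(b)\le2\sqrt2H_b$.

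By Markov's inequality for the square root of the likelihood ratio, $b$ has at least the true likelihood with probability at most $(1-H_b^2)^n$. Hence
$${\rm Prob}(\Delta(\hat b)>t)\le Me^{-nt^2/8}.$$
Integrating the minimum of this bound and one over $t\in[0,1]$ gives the claim. $\square$
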